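# A SHORT PROOF OF THE BIAS BOUNDS FOR HISTOGRAM-BASED ENTROPY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The entropy of a histogram is a common estimate of the entropy of a continuous signal. Giurcăneanu, Luosto and Kontkanen bounded its bias for bins of arbitrary widths. Their proof imports two comparison inequalities for densities, together with Bernstein's inequality. We show that a single estimate for a function of one real variable replaces all three. The resulting proof is self-contained, keeps the original hypotheses, and gives sharper constants. We also recover both variance bounds of the same authors, without empirical process theory. A numerical comparison shows the gain in the constants.

***Index Terms***— Histogram, entropy estimation, bias, variance, Bennett's function

## 1. INTRODUCTION

When the density of a signal is unknown, its entropy is often estimated by the entropy of a histogram. Part of the error comes from the discretization, and part from the randomness of the bin counts.

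The leading term of the second part was found by Miller [1], and the discretization by equal bins was studied by Moddemeijer [2]. Finite-sample bounds for discrete distributions are given in [3, 4]. The work closest to ours is that of Giurcăneanu, Luosto and Kontkanen [5], who allow unequal bins. Their main result, [5, Prop. 3.1], bounds the bias from both sides on the event that all bin frequencies have small relative error. It also bounds the probability that this event fails.

Their proof, the only one known to us, compares a Kullback-Leibler (KL) divergence with an integral of a squared log-ratio, using a lemma from [6, 7]. It passes from that integral to the chi-square statistic by [6, Eq. (2.13)]. The exceptional event is handled separately by Bernstein's inequality.

We remove these three steps by using the function

$$h(x)=(1+x)\log(1+x)-x$$

twice. It is the remainder in the linearization of the entropy, and it is also the exponent in the tail bound for a bin count. One quadratic estimate of $h$ therefore proves the whole result.

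The simplification lies in this arrangement, and the ingredients are classical. The function $h$ is Bennett's [8]. Its lower bound below is the usual passage from Bennett's inequality to Bernstein's, and we follow Pollard's treatment of it [9, 10]. Comparing divergences through the functions that generate them is developed in [11], and the tail argument is Chernoff's [12]. From [5] we keep the splitting of the error into two terms and the way the truncation is handled. No result from these works is assumed.

Section 2 fixes the notation, and Section 3 proves the main result. Section 4, which Section 3 does not need, treats the variance. Section 5 compares the constants, and Section 6 concludes.

## 2. NOTATION AND DEFINITIONS

The setting is that of [5]. Since the histogram model $M$ and the tolerance $\eta\in\,]0,1[$ are fixed, we omit them from most symbols. Logarithms are natural, and $0\log0=0$.

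**Observations:** The variables $\xi_1,\dots,\xi_n$ are independent, with density $s_*$ with respect to the Lebesgue measure $\mu$ on an interval $\mathcal Z$.

**Histogram:** The model partitions $\mathcal Z$ into $D$ intervals, called bins, of minimum length $\delta>0$. Sums over $I$ run over the bins. Let $p_I$ be the probability of $I$, and $\hat p_I$ the fraction of the observations falling in $I$. The KL projection $s_M$ of $s_*$ onto the model equals $p_I/\mu(I)$ on $I$.

**Entropy estimation:** The entropy and its estimate are

$$H_*=-\int s_*\log s_*\,\mathrm d\mu,\qquad \hat H_n=-\sum_I\hat p_I\log\frac{\hat p_I}{\mu(I)}.$$

With $D_{KL}(s_*,s_M)=\int s_*\log(s_*/s_M)\,\mathrm d\mu$, the quantity to be studied is

$$X=\hat H_n-H_*-D_{KL}(s_*,s_M)=\hat H_n+\sum_I p_I\log\frac{p_I}{\mu(I)}.\tag{1}$$

The second equality holds because $s_M$ is constant on each bin.

**Relative errors:** We put $x_I=\hat p_I/p_I-1$ and

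$$\chi^2=\sum_I p_Ix_I^2,\qquad \Omega=\{|x_I|\le\eta\text{ for all }I\},\qquad q=\mathbb P[\Omega^c].$$

## 3. BOUNDS FOR BIAS OF THE ENTROPY ESTIMATE

We list the hypotheses of [5]. The third is needed only for the variance.

- **(A1)** $\mathcal Z=[0,1]$.
- **(A2)** $s_*\ge\rho>0$ on $\mathcal Z$, and $\int s_*(\log s_*)^2\,\mathrm d\mu<\infty$.
- **(A3)** The endpoints of the bins are multiples of $1/N_n$, where the positive integer $N_n$ satisfies $N_n\le n/(w(\log n)^2)$ with $w\ge1$ and $n\ge2$.

The first two make $H_*$ finite and give

$$D\le1/\delta,\qquad p_I\ge\rho\delta,\qquad \rho\le s_M\le1/\delta.\tag{2}$$

We need one auxiliary result.

**Lemma 3.1.** *For $|x|\le\eta$,*

$$\frac{x^2}{2(1+\eta/3)}\le h(x)\le(1+\eta)\frac{x^2}{2}.$$

*Proof.* Since $h(0)=h'(0)=0$ and $h''(x)=1/(1+x)$, Taylor's formula gives

$$h(x)=\frac{x^2}{2}\,\psi(x),\qquad \psi(x)=\int_0^1\frac{2(1-t)}{1+tx}\,\mathrm dt.$$

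The weight $2(1-t)$ is a probability density with mean $1/3$, so Jensen's inequality yields $\psi(x)\ge1/(1+x/3)\ge1/(1+\eta/3)$. Like its integrand, $\psi$ is decreasing and convex on $[-1,1]$. As $\psi(0)=1$ and $\psi(-1)=2$, we get $\psi(x)\le\psi(-\eta)\le1+\eta$. □

**Proposition 3.1.** *Assume* **(A1)**-**(A2)**, *and let $A=-n^{-1/2}\log\min\{\rho,\delta\}$. For all $0\le a\le1/(1+\eta/3)$ and $b\ge1+\eta$,*

$$-b\,\frac{D-1}{2n}-A\sqrt q\;\le\;\mathbb E[X\mathbf 1_\Omega]\;\le\;-a\,\frac{D-1}{2n}+\frac{aq}{2\rho\delta}+A\sqrt q.\tag{3}$$

*Moreover,*

$$q\le\frac2\delta\exp\left(-\frac{n\rho\delta\eta^2}{2(1+\eta/3)}\right).\tag{4}$$

*Proof.* Substituting $\hat p_I=(1+x_I)p_I$ in (1) and using $\sum_I p_Ix_I=0$, we obtain

$$X=-L-K,\qquad L=\sum_I(\hat p_I-p_I)\log\frac{p_I}{\mu(I)},\qquad K=\sum_I p_Ih(x_I).\tag{5}$$

The term $L$ is the centered average of the independent variables $\log s_M(\xi_i)$, and $|\log s_M|\le A\sqrt n$ by (2). Hence $\mathbb EL=0$ and $\mathbb EL^2\le A^2$, and the Cauchy-Schwarz inequality gives

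$$\big|\mathbb E[L\mathbf 1_\Omega]\big|=\big|\mathbb E[L\mathbf 1_{\Omega^c}]\big|\le A\sqrt q.\tag{6}$$

The term $K$ satisfies, for every sample,

$$\frac a2\left(\chi^2-\frac{\mathbf 1_{\Omega^c}}{\rho\delta}\right)\le K\mathbf 1_\Omega\le\frac b2\,\chi^2.\tag{7}$$

On $\Omega$ this is Lemma 3.1, summed over the bins. On $\Omega^c$ it holds because $0\le\chi^2=\sum_I\hat p_I^2/p_I-1\le1/(\rho\delta)$. Since $n\hat p_I$ is binomial, $\mathbb E\chi^2=\sum_I(1-p_I)/n=(D-1)/n$. Taking expectations in (7) and combining with (5) and (6) proves (3).

For (4), fix a bin $I$ and $u\in\{\eta,-\eta\}$. The variable $(1+u)^{n\hat p_I}$ has mean $(1+up_I)^n\le e^{np_Iu}$. For either sign of $u$, it exceeds $(1+u)^{np_I(1+u)}$ whenever $x_I/u>1$. By Markov's inequality, Lemma 3.1 and (2),

$$\mathbb P[x_I/u>1]\le e^{-np_Ih(u)}\le\exp\left(-\frac{n\rho\delta\eta^2}{2(1+\eta/3)}\right).$$

The event $\Omega^c$ is the union of these $2D\le2/\delta$ events. □

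**Remark 3.1** The values $a=(1-\eta)/(1+\eta)^2$ and $b=(1+\eta)/(1-\eta)^2$ are admissible, since $a\le1/(1+\eta)$ and $b\ge1+\eta$. Using $q/2\le\sqrt q$ in (3), we get

$$-\frac{1+\eta}{(1-\eta)^2}\frac{D-1}{2n}-A\sqrt q\;\le\;\mathbb E[X\mathbf 1_\Omega]\;\le\;-\frac{1-\eta}{(1+\eta)^2}\frac{D-1}{2n}+B\sqrt q,$$

where $B=\frac{1-\eta}{(1+\eta)^2}(\rho\delta)^{-1}+A$. Together with (4), this is exactly [5, Prop. 3.1].

**Remark 3.2** The proof never uses the shape of the bins. It applies unchanged to any finite measurable partition of $[0,1]^d$, with $\delta>0$ the smallest volume of a cell.

## 4. BOUNDS FOR VARIANCE OF THE ENTROPY ESTIMATE

A histogram density on $[0,1]$ is at most $1/\delta$, so its entropy is at least $\log\delta$. By Jensen's inequality its entropy is at most $0$. Applying this to the estimate and to $s_M$ gives

$$\log\delta\le\hat H_n\le0,\qquad |X|\le\log(1/\delta).\tag{8}$$

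Under **(A3)** we have $1/\delta\le n/(\log n)^2$. In particular, $1/\delta\le n$ for $n\ge3$, and $1/\delta\le4$ for $n=2$.

The first result contains [5, Prop. 4.1].

**Proposition 4.1.** *Under* **(A1)**-**(A2)**,

$$\operatorname{Var}[\hat H_n]\le\frac{(\log(en/\delta))^2}{4n}.\tag{9}$$

*If* **(A3)** *also holds, then $\operatorname{Var}[\hat H_n]\le\frac94(\log n)^2/n$, and $\frac94$ can be replaced by $1$ when $n\ge6$.*

*Proof.* Fix all observations but one, and let $m_I\le n-1$ be their bin counts. If the remaining observation falls in the bin $J$, then

$$n\hat H_n=C+\log\mu(J)-g(m_J),\qquad g(m)=(m+1)\log(m+1)-m\log m,$$

where $C$ does not depend on $J$. We have $\log\delta\le\log\mu(J)\le0$ and $0\le g(m_J)\le\log(m_J+1)+1\le\log(en)$. Changing one observation thus changes $\hat H_n$ by at most $c=n^{-1}\log(en/\delta)$.

By independence, given $\xi_1,\dots,\xi_{i-1}$, the $i$th increment of the martingale $\mathbb E[\hat H_n\mid\xi_1,\dots,\xi_i]$ lies in an interval of length $c$. Its variance is therefore at most $c^2/4$. The $n$ increments are orthogonal, which proves (9).

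Under **(A3)**, $en/\delta\le en^2/(\log n)^2$. This is at most $n^3$ for $n\ge3$, and at most $n^2$ for $n\ge6$. For $n=2$, (8) gives $\operatorname{Var}[\hat H_2]\le(\log4)^2/4<\frac98(\log2)^2$. □

**Remark 4.1** This is the bounded-differences method of [13], used for entropy in [14] and [5]. Inserting an observation, rather than moving one, only avoids a distinction of cases.

The second result contains [5, Prop. 4.2]. The original proof rests on a fourth-moment bound derived from a concentration inequality for empirical processes [15]. It suffices to notice that $\chi^2$ is bounded on $\Omega$.

**Proposition 4.2.** *Under* **(A1)**-**(A2)**,

$$\operatorname{Var}[X\mathbf 1_\Omega]\le\left(A+\eta\sqrt{(D-1)/n}\right)^2.\tag{10}$$

*If also* **(A3)** *holds and $1/\rho\le n$, then, with $\kappa=5/\delta$,*

$$\operatorname{Var}[X\mathbf 1_\Omega]\le\frac{(\log n)^2}{n}+\frac{2\sqrt\kappa}{\sqrt n\,\log n}+\frac{\kappa}{(\log n)^4}.\tag{11}$$

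*Proof.* On $\Omega$, Lemma 3.1 gives $0\le K\le\chi^2\le\eta^2$. Hence $\mathbb E[K^2\mathbf 1_\Omega]\le\eta^2\,\mathbb E\chi^2=\eta^2(D-1)/n$. Since $\mathbb EL^2\le A^2$, (10) follows from (5) and the triangle inequality in $L^2$.

For $n\ge3$, the additional hypotheses give $A\le(\log n)/\sqrt n$. Also, $(\log n)^4/n\le(4/e)^4<5$, so $(D-1)/n\le1/(\delta n)\le\kappa/(\log n)^4$. Expanding the square in (10) gives (11). For $n=2$, (8) gives $X^2\le(\log4)^2<\kappa/(\log2)^4$. □

## 5. NUMERICAL EXAMPLES

The table lists the coefficients of $(D-1)/(2n)$ in the bias bounds, at the three tolerances used in the experiments of [5]. For Proposition 3.1 we take the largest admissible $a$ and the smallest admissible $b$.

| $\eta$ | $a$ in [5] | $a$ here | $b$ in [5] | $b$ here |
|---|---|---|---|---|
| 0.65 | 0.129 | 0.822 | 13.47 | 1.65 |
| 0.70 | 0.104 | 0.811 | 18.89 | 1.70 |
| 0.75 | 0.082 | 0.800 | 28.00 | 1.75 |

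Miller's asymptotic formula corresponds to the coefficient $1$. When the terms involving $q$ are negligible, the two sides of (3) differ by a factor of about $2$. The corresponding factor in [5] lies between about $105$ and $343$.

## 6. CONCLUSION

The bias bounds of [5] and their accompanying tail bound follow, at full strength, from one two-sided estimate of $h$. The proof needs only Taylor's formula and the inequalities of Jensen, Cauchy-Schwarz and Markov. It improves the leading constants and holds in any dimension. The same estimate gives the truncated variance bound with explicit constants.
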